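# Convergence of Weight-Pruning with Iterative Randomization: Faster Re-Sampling Gives a Slower Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

IteRand, introduced by Chijiwa et al. [1], trains a random neural network by pruning it while repeatedly re-sampling the pruned weights. Its existing justification is an existence theorem, in which more re-sampling can only help. We ask what the algorithm itself converges to, and how this depends on how often it re-samples. We answer both questions for a wide output layer with a smooth convex loss, in the limit of small steps. With random signs, IteRand reaches the best loss over all masks and all sign patterns. Under a mild regularity condition, no subnetwork of the initial network attains this loss, and the excess loss decays polynomially in time with exact exponent $4/\rho$. Here $\rho$ is the re-sampling rate divided by the rate at which weight decay erases the scores. Thus doubling the re-sampling rate halves the exponent. With uniformly distributed weights, the case treated by the existence theorem, the same condition prevents IteRand from reaching the optimum at any $\rho$.

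## 1 Introduction

The lottery ticket hypothesis [2] concerns sparse subnetworks that can replace a dense network. Its strong form [3] says that a random network already contains an accurate subnetwork, so that choosing a mask can take the place of training. This has been proved for networks that are wider than their targets by a logarithmic factor [4, 5, 6].

Chijiwa et al. [1] proposed to save width by re-sampling pruned weights during the search for a mask. They supported their method, IteRand, with an approximation theorem that improves as the number of re-samplings grows. Their ablation study shows two effects that this theorem does not explain. Frequent re-sampling lowers the accuracy, and the two re-sampling hyperparameters appear to matter only through their ratio.

The theorem also leaves out a feature of the algorithm: *a re-sampled weight inherits the score of the weight it replaces*. A useful new value is kept only if it survives long enough to overcome that score. Faster re-sampling produces more candidates but gives each of them less time.

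In this paper, we determine the outcome of this trade-off for a wide output layer. We prove that IteRand with random signs converges to the global optimum, and we find the exponent of its convergence rate. To our knowledge, this is the first convergence theorem for IteRand. It shows that the algorithm can beat every pruning-only method at the same width, and that the re-sampling rate should be measured against the weight decay.

## 2 Background

**Notation and setup.** A network has weights $\theta\in\mathbb R^n$ drawn independently from $\mathcal D_{\rm param}$, scores $s\in\mathbb R^n$, and a mask $m\in\{0,1\}^n$. Fix a sparsity rate $p\in(0,1)$ and put $q=1-p$. The mask selects the $\lceil qn\rceil$ largest scores. Selected weights are *active*, and the others are *pruned*. We write $x^\pm=\max(\pm x,0)$.

> **Algorithm 1 (IteRand [1]).** Repeat:
> 1. Update $s$ by SGD, using the gradient of the loss with respect to $m$, with learning rate $\eta$, weight decay $\lambda$ and momentum $\mu$.
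> 2. Recompute $m$ from $s$.
> 3. Once every $K_{\rm per}$ iterations, re-sample each pruned weight from $\mathcal D_{\rm param}$ with probability $r$.

Without step 3 this is edge-popup [3], for which Ramanujan et al. gave a one-step guarantee.

**Theorem 2.1 (informal statement of Theorem 1 in [3]).** *If edge-popup exchanges one weight for another and the loss is sufficiently smooth, then the mini-batch loss decreases.*

This does not say where the decrease ends. Theorem 4.1 of [1] describes what can be approximated if each weight may take any of $R$ samples from $U[-1,1]$. As its authors note, it says nothing about whether Algorithm 1 finds those samples. It also omits the signed constant distribution, which performed best in their experiments. Our proofs use neither theorem.

## 3 Model

### 3.1 A wide output layer

We apply Algorithm 1 to the output layer and keep the earlier layers fixed. The outputs on the training set form the vector
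$$z=\frac1n\sum_{i=1}^n m_i\theta_i\phi_i\in\mathbb R^D,\qquad \|\phi_i\|\le1 ,$$
where $\phi_i$ is the feature attached to weight $i$. We assume that the empirical distribution of the $\phi_i$ converges to the law of a random vector $\phi$. This holds, for example, for a hidden layer of independent, identically distributed neurons.

The loss $\ell(z)$ is convex with a $\beta$-Lipschitz gradient. At each step, $\hat g$ denotes a uniformly bounded, conditionally unbiased estimate of $-\nabla\ell(z)$, such as a mini-batch gradient.

Multiplying all scores by $n\lambda>0$ does not affect the mask. In these units, step 1 reads
$$v_i\leftarrow\mu v_i+\theta_i\langle\hat g,\phi_i\rangle-s_i,\qquad s_i\leftarrow s_i+\eta\lambda v_i. \tag{1}$$
Initially $v_i=0$, and the $s_i$ are drawn independently from a fixed bounded density with bounded support.

### 3.2 The effective re-sampling rate

Fix $\mu\in[0,1)$ and put $a=\eta\lambda/(1-\mu)$. Scores forget their past in about $1/a$ iterations, so we write $z^n_t$ for the output after $\lfloor t/a\rfloor$ iterations. We let $n\to\infty$, $a\to0$ and $r\to0$, at any relative speeds, such that
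$$\frac{r(1-\mu)}{K_{\rm per}\,\eta\lambda}\longrightarrow\rho\in(0,\infty). \tag{2}$$
A weight that stays pruned until time $t$ is then re-sampled $\rho t$ times on average.

## 4 Theoretical analysis

### 4.1 Setup

Let $Z$ be the set of vectors $\mathbb E[w\phi]$, where $w\in\{0,\pm1\}$ is jointly distributed with $\phi$ and $\mathbb P(w\ne0)=q$. This set is compact and convex. Let $z^*$ minimize $\ell$ on $Z$, and put
$$\ell^*=\ell(z^*),\qquad g^*=-\nabla\ell(z^*),\qquad \gamma^*=\langle g^*,\phi\rangle .$$
Let $\tau^*$ be a $p$-quantile of $|\gamma^*|$. We call $b=|\gamma^*|-\tau^*$ the *margin* of a feature.

Since $z^*$ maximizes $\langle g^*,\cdot\rangle$ on $Z$, we have $\langle g^*,z^*\rangle=q\tau^*+\mathbb Eb^+$. Every mask satisfies
$$\langle g^*,z\rangle\le q\tau^*+\frac1n\sum_i\big(\theta_i\langle g^*,\phi_i\rangle-\tau^*\big)^++o(1). \tag{3}$$
By convexity, no mask and no weights in $[-1,1]$ achieve a loss below $\ell^*-o(1)$. Thus $\ell^*$ is the benchmark set by unlimited, ideally used re-sampling.

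We call the problem **regular** if $\tau^*>0$ and $b$ has a density bounded above and below by positive constants on some interval $[-b_0,b_0]$. We take $b_0\le\tau^*/2$.

For example, take ReLU features whose input weights are uniform on a centered cube in $\mathbb R^d$. By homogeneity, $|\gamma^*|=VF$, where $V$ has density $dv^{d-1}$ on $[0,1]$ and $F$ is bounded and independent of $V$. The density of $|\gamma^*|$ at $y>0$ is $\mathbb E[dy^{d-1}F^{-d};F>y]$. Hence the problem is regular whenever $\mathbb P(\gamma^*=0)<p$. This holds for the logistic loss on linearly independent inputs when $p>1/2$.

### 4.2 Formulation and main results

Define the limiting excess loss by
$$\mathcal E(t)=\inf\big\{\epsilon:\ \mathbb P\big(\ell(z_t^n)-\ell^*>\epsilon\big)\to0\big\}.$$

**Theorem 4.1 (Main Theorem).** *Let $\mathcal D_{\rm param}$ be uniform on $\{-1,1\}$, and let $\rho\in(0,\infty)$.*

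1. *For every loss and feature distribution as in Section 3, $\mathcal E(t)\to0$ as $t\to\infty$.*
2. *If the problem is regular, there is a constant $C$, depending on the problem and on $\rho$, such that*
$$\mathcal E(t)\le C\,t^{-4/\rho}(\log t)^C\qquad(t\ge3).$$
3. *If the problem is regular, then $\mathcal E(t)$ is not $O(t^{-\chi})$ for any $\chi>4/\rho$.*

The exponent does not depend on the loss, the data or the sparsity. Of any two re-sampling rates, the slower one is better by an unbounded factor along a sequence of training times.

The next proposition treats rare re-sampling and continuous weights.

**Proposition 4.2.** *Suppose that the problem is regular, and put $B=\frac12\mathbb Eb^+>0$.*

1. *With random signs, the best subnetwork of the initial network has loss at least $\ell^*+B-o(1)$ in probability. Moreover, $\mathcal E(t)\ge Be^{-\rho t/2}$.*
2. *With $\mathcal D_{\rm param}=U[-1,1]$, $\mathcal E(t)$ does not tend to zero, for any $\rho$.*

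### 4.3 Proof ideas for Theorem 4.1

This subsection is informal. The full proof is in Appendix A.

Consider one pruned weight with a constant gradient signal $\gamma>0$, facing a constant score threshold $\gamma-\xi>0$. Its score obeys $\dot s=\theta\gamma-s$, and its sign flips at rate $\nu=\rho/2$. To climb within $\xi$ of $\gamma$, it must hold the right sign for a time of about $\log(1/\xi)$. This has probability about $\xi^\nu$.

At time $t$, weights with margin below $\xi=t^{-1/\nu}$ are therefore still waiting. They form a fraction of order $\xi$, and each costs about $\xi$. This suggests an excess loss of $\xi^2=t^{-4/\rho}$.

In the actual algorithm the gradient and the threshold depend on all the weights, and they may oscillate. There are two technical points.

First, the loss never increases in the limit, and each entering weight lowers it at least in proportion to the speed at which its score crosses the threshold. This is a quantitative form of Theorem 2.1.

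Second, only a small set of score levels can be crossed slowly, however the threshold moves. The random timing of a flip spreads the score over many levels. Re-sampling therefore forces fast crossings whenever useful weights are missing.

## 5 Comparison with reported experiments

We ran no new experiments. The ablation in [1, Appendix C.1] finds that accuracy appears to depend on $r/K_{\rm per}$, and that it drops when this ratio is too large or too small. These observations agree with (2), Theorem 4.1(3) and Proposition 4.2(1), respectively.

The image experiments of [1] use $r=0.1$ and $\mu=0.9$. Evaluating (2) at their peak learning rates gives:

| Setting | $\eta$ | $\lambda$ | $K_{\rm per}$ | $\rho$ |
|---|---|---|---|---|
| Conv6, CIFAR-10 | 0.2 | $10^{-4}$ | 300 | 1.67 |
| ResNets, CIFAR-10 | 0.1 | $5\cdot10^{-4}$ | 300 | 0.67 |
| ResNets, ImageNet | 0.1 | $10^{-4}$ | 1000 | 1.00 |

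In each case a pruned weight is re-sampled about once in the time its score takes to forget. These networks lie outside our model, so the agreement is only suggestive.

## 6 Related work

**Strong lottery tickets.** Existence theorems are known for continuous weights [4, 5, 6] and for binary or quantized weights [7, 8, 9]. They do not analyze score-based training. Variants of edge-popup include weight recycling [10] and double scoring [11]. Deep Rewiring [12] has a convergence analysis, but it trains the weight values and converges to a stationary distribution.

**Straight-through training and scaling limits.** The interpretation of straight-through updates as dual averaging or conditional gradient steps [13, 14] is the idea behind Lemma A.3. See [15] for recent work on straight-through SGD in quantized networks. Our wide limit is in the spirit of the mean-field analyses [16, 17].

**Telegraph noise.** The power-law tail of an exponentially smoothed telegraph signal is classical [18], and Lemma A.8 is a version of it. An optimal switching rate for crossing a barrier is known in physics as resonant activation [19]. In our setting the barrier and the driving force are generated by the population of weights itself.

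## 7 Limitations

Our results have several limitations. (1) Only the output layer is trained, with scaling $1/n$ and constant hyperparameters. We give no bounds for finite width. (2) We require $\lambda>0$ and $r\to0$, so the naive randomization $r=1$ is not covered. (3) The lower bound holds along an unbounded sequence of times. We do not prove it at every time or determine the logarithmic factors. (4) The constants depend on $\rho$, so the theorem does not identify the best $\rho$ for a given training budget.

## 8 Conclusion

For a wide output layer with random signs, IteRand obtains the full benefit of unlimited re-sampling. On regular problems it does so with exponent $4K_{\rm per}\eta\lambda/(r(1-\mu))$. The bottleneck is the inherited score, which suggests tuning the re-sampling rate together with the weight decay.

## Appendix A: Proof of main theorem (Theorem 4.1)

### A.1 Settings

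Fix $G\ge1$ bounding the initial scores and bounding $\|\nabla\ell\|$ on the unit ball. For a subset of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

A *particle* has a label with four independent parts: a feature $\phi$, an initial score, an initial weight, and a Poisson clock of rate $\rho$ whose rings carry independent marks from $\mathcal D_{\rm param}$. Given a deterministic bounded measurable path $g_t$ and a deterministic locally Lipschitz path $\tau_t$, it evolves by
$$\gamma_t=\langle g_t,\phi\rangle,\qquad \dot s_t=\theta_t\gamma_t-s_t,\qquad x_t=s_t-\tau_t,\qquad m_t=\mathbf 1\{x_t>0\}.$$
At a ring, a pruned particle replaces its weight by the mark. We call $(g,\tau)$ a **flow** if, for all $t$,
$$\mathbb Em_t=q\quad\text{and}\quad g_t=-\nabla\ell(z_t),\qquad\text{where } z_t=\mathbb E[m_t\theta_t\phi].$$
In a flow, $|s_t|,|\tau_t|,|\gamma_t|\le G$. The excess loss $\Delta_t=\ell(z_t)-\ell^*$ lies in $[0,2G]$.

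Condition on the whole label except $s_0$. If there are $j$ rings before $t$, then $s_t-e^{-t}s_0$ has at most $2^j$ possible values. Hence, for any $(g,\tau)$, the density of $s_t$ is $O(e^{(1+\rho)t})$. Almost surely, $x\neq0$ at every ring and at almost every time.

**Lemma A.1.** *The runs of Algorithm 1 can be coupled so that every subsequence has a further subsequence with the following property. Almost surely, from each of its subsequences one can extract another along which $z_t^n\to z_t$ for all $t$, for some flow.*

**Proof.** Give each weight a label as above, with feature $\phi_i$, and put $h=-\log(1-r)/\rho$. At the $j$th randomization, offer each weight the last mark of its clock in $((j-1)h,jh]$, if there is one. This realizes step 3, and $h/(aK_{\rm per})\to1$.

The empirical distribution of the labels converges in probability. By Doob's inequality, the time integral of $\hat g+\nabla\ell(z^n)$ tends to zero locally uniformly in probability. Pass to a subsequence on which both limits are almost sure, and fix such an outcome.

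By (1) and Gronwall's inequality, $s_i$ and $v_i$ are uniformly bounded on bounded time intervals. Thus each score moves by $O(a)$ per step, and so does the $\lceil qn\rceil$th largest score $\tau^n$. Extract a subsequence on which $\tau^n\to\tau$ locally uniformly and $\hat g\to g$ weakly-$*$.

The quantity $s_i+a\mu v_i$ changes by exactly $a(\theta_i\langle\hat g,\phi_i\rangle-s_i)$ per step. Fix $t$, and take labels converging to a label that has no ring at $t$ and has $x\ne0$ at $t$ and at every ring. Induction over the rings shows that the discrete scores, weights and masks at time $t$ converge to those of the particle.

Such limit labels have probability one. The extended continuous mapping theorem gives $\mathbb Em_t=q$ and $z^n_t\to z_t$. Finally $g_t=-\nabla\ell(z_t)$ for almost every $t$, and we may redefine $g$ on the remaining null set. ∎

Consequently, an upper or lower bound on $\Delta_t$ that holds for all flows also holds for $\mathcal E(t)$. In addition,
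$$\text{some flow satisfies }\Delta_t\le\mathcal E(t)\text{ for all integers }t. \tag{4}$$
To see this, first pass to a subsequence on which $(\ell(z^n_t)-\ell^*-\mathcal E(t))^+\to0$ almost surely for all integers $t$. It remains to study flows.

An *entry* is a time $u$ at which $x_u=0$ and $\dot x_u$ exists and is positive. We call $\dot x_u$ its *speed*.

**Lemma A.2.** *For $t<U$,*
$$\Delta_t-\Delta_U\ \ge\ \mathbb E\sum_{\text{entries }u\in(t,U)}\dot x_u .$$
*In particular, $\Delta$ is nonincreasing.*

**Proof.** Divide $[t,U]$ into cells $[u,u+h]$, and use primes for values at $u+h$. The product $m\theta$ can change in a cell only if $x$ vanishes there. This forces $|x_u|=O(h)$, which has probability $O(h)$. Hence $z$ and $g$ are Lipschitz on $[t,U]$. The probability that $x$ vanishes and the clock also rings in the cell is $O(h^2)$.

Put $v=(x'-x_u)/h$ and $c=\tau_u+(\tau'-\tau_u)/h$. Both are bounded. Outside the event of probability $O(h^2)$,
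$$(m'\theta'-m_u\theta_u)\gamma_u-c\,(m'-m_u)=(m'-m_u)\,(v+O(h)).$$
Taking expectations and using $\mathbb Em'=\mathbb Em_u$ gives
$$\Delta_u-\Delta_{u+h}=\langle g_u,z'-z_u\rangle+O(h^2)=\mathbb E[(m'-m_u)v]+O(h^2).$$
We always have $(m'-m_u)v\ge0$. For the cell containing a given entry, this quantity tends to the speed of that entry as $h\to0$. Sum over the cells and apply Fatou's lemma. ∎

In Sections A.2 and A.3 the weights are signs, so a pruned particle flips at rate $\nu=\rho/2$. Constants may depend on the problem and on $\nu$, but not on the flow. Define
$$\bar\gamma_t=\int_0^te^{u-t}\gamma_u\,du,\qquad \sigma_t=\operatorname{sign}\bar\gamma_t,\qquad \alpha_t=|\bar\gamma_t|-\tau_t ,$$
with $\operatorname{sign}0=1$. These depend on the particle only through $\phi$. A particle with constant sign $\sigma$ on $[U-W,U]$ satisfies
$$|s_U-\sigma\bar\gamma_U|\le2Ge^{-W}. \tag{5}$$

### A.2 Proof of global convergence

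We first bound the excess loss by the contribution of weights that recently had an unfavorable sign.

**Lemma A.3.** *For $0\le W\le U$,*
$$\Delta_U\le\mathbb E\big[\alpha_U^+;\ \theta_u\ne\sigma_U\text{ for some }u\in[U-W,U]\big]+5Ge^{-W}.$$

**Proof.** The function $H_u=\mathbb E[m_us_u]=q\tau_u+\mathbb Ex_u^+$ satisfies $\dot H_u=\langle g_u,z_u\rangle-H_u$ almost everywhere. Writing $z^*=\mathbb E[w\phi]$, we also have $\mathbb E[w\bar\gamma_U]\le q\tau_U+\mathbb E\alpha_U^+$. Therefore
$$\int_0^Ue^{u-U}\langle g_u,z^*-z_u\rangle\,du\le\mathbb E[\alpha_U^+-x_U^+]+Ge^{-U}.$$
By convexity and Lemma A.2, the left side is at least $(1-e^{-U})\Delta_U\ge\Delta_U-2Ge^{-U}$. Now apply (5) to the particles that have sign $\sigma_U$ throughout $[U-W,U]$. ∎

Next we show how flips produce fast entries. Fix $\phi$, a window $[U-W,U]$ and $\kappa>0$. For $\sigma=\pm1$, put
$$\hat s_u=e^{u-U}s_u,\qquad Y^\sigma_u=e^{u-U}(\sigma\bar\gamma_u-s_u),\qquad F^\sigma_u=e^{u-U}(\sigma\bar\gamma_u-\tau_u).$$
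Then $e^{u-U}x_u=F^\sigma_u-Y^\sigma_u$, and $\hat s$ is $G$-Lipschitz. While $\theta=\sigma$, the value $Y^\sigma$ is constant. While $\theta=-\sigma$, the value $Y^\sigma+2\hat s$ is constant.

Let $N^\sigma$ be the image under $F^\sigma$ of the times in the window at which $\dot F^\sigma_u$ does not exist or $|\dot F^\sigma_u|\le\kappa e^{u-U}$. Since $F^\sigma$ is Lipschitz, $|N^\sigma|\le\kappa$. We obtain the following fact.

> **(★)** Suppose that a particle's last flip in the window is to sign $\sigma$, at a time $u$ with $Y_u^\sigma\notin N^\sigma$. If it becomes active by time $U$, then it makes an entry of speed greater than $\kappa$.

Indeed, at the crossing $F^\sigma$ equals $Y_u^\sigma$, so the crossing time is not one of the exceptional times.

We also use a consequence of the flip rate. Let $A$ be a set of pruned times in the window, where membership of $u$ is determined by the state just before $u$. Then
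$$\mathbb P(\text{the last flip in the window lies in }A)\ge\nu e^{-\nu W}\,\mathbb E|A|. \tag{6}$$

Let $\mathcal T$ be the set of pruned times $u$ such that flipping at $u$, and never again, would make the particle active by time $U$.

**Lemma A.4.** *There is $c_W>0$ such that $\Delta_{U-W}-\Delta_U\ge c_WM^2$, where $M=\mathbb E|\hat s(\mathcal T)|$.*

**Proof.** We may assume $M>0$. Take $\kappa=M/(1+\nu W)$, and let $A=\{u\in\mathcal T:Y_u^{-\theta_{u-}}\notin N^{-\theta_{u-}}\}$. Each interval of constant sign contributes at most $\kappa/2$ to $|\hat s(\mathcal T\setminus A)|$. The expected number of such intervals is at most $1+\nu W$. Hence $\mathbb E|A|\ge M/(2G)$. By (6), (★) and Lemma A.2, the loss drops by at least $\kappa\nu e^{-\nu W}M/(2G)$. ∎

**Lemma A.5.** *Let $\xi\in(0,1)$ and $W=\log(G/\xi)$. There is $c(\xi)>0$ such that the following hold for all $U\ge W$.*

1. *If $\tau_U\le-3\xi$, then $\Delta_{U-W}-\Delta_U\ge c(\xi)$.*
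2. *If $\tau>-3\xi$ on $[U-W,U]$, then*
$$\Delta_{U-W}-\Delta_U\ge c(\xi)\,\mathbb P\big(\alpha_U\ge10\xi,\ \theta\equiv-\sigma_U\text{ on }[U-W,U]\big)^2.$$

**Proof.** Put $\hat\tau_u=e^{u-U}\tau_u$. At the start of the window, $|\hat s|,|\hat\tau|\le\xi$. We use a reflection: if a particle has constant sign on $[u,U]$, then flipping it at $u$ and never again would give it the final score $2\hat s_u-s_U$.

*Part 1.* Fix $y\in(-2\xi,-\xi)$. At the first time $\hat\tau$ equals $y$, we have $\hat s<y$ with probability $p$. On this event the particle passed level $y$ earlier, when $\hat\tau>y$, and so it was pruned then. Let $\mathcal P$ be the set of pruned times with $\hat s\in(-2\xi,-\xi)$. Integrating over $y$ gives $\mathbb E|\hat s(\mathcal P)|\ge p\xi$.

If $M\ge p\xi/2$, Lemma A.4 applies directly. Otherwise $\mathbb E|\mathcal P\setminus\mathcal T|\ge p\xi/(2G)$. By (6), the last flip then lies in $\mathcal P\setminus\mathcal T$ with probability at least $\nu e^{-\nu W}p\xi/(2G)$.

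After such a flip the particle stays pruned and ends at $s_U\le\tau_U\le-3\xi$. It passes every level $y\in(-3\xi,-2\xi)$, and a flip there would give the final score $2y-s_U>\tau_U$. Thus $|\hat s(\mathcal T)|\ge\xi$ on this event, and Lemma A.4 applies again.

*Part 2.* On the stated event, (5) gives $s_U\le-|\bar\gamma_U|+2\xi\le-5\xi$. So $\hat s$ passes every level $y\in(-4\xi,-3\xi)$. At such a time $s\le y<\tau$, so the particle is pruned. A flip there would give the final score $2y-s_U>|\bar\gamma_U|-10\xi\ge\tau_U$. Hence $|\hat s(\mathcal T)|\ge\xi$ on the event, and Lemma A.4 finishes the proof. ∎

**Proof of Theorem 4.1(1).** Fix $\xi$ and $W$ as in Lemma A.5, and put $J=\lceil1/\xi\rceil$. Suppose that the loss drops by at most $\epsilon$ on $[t,t+(J+1)W]$, where $\epsilon>0$ is sufficiently small in terms of $\xi$. By Lemma A.5(1), $\tau>-3\xi$ on $[t+W,t+(J+1)W]$.

Choose $U\in\{t+2W,\dots,t+(J+1)W\}$ such that the first flip after $t$ lies in $(U-W,U]$ with probability at most $\xi$. From any stopping time in the interval, a particle keeps its sign until $U$ with probability at least $e^{-\nu(J+1)W}$. So Lemma A.5(2) gives
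$$\mathbb P\big(\alpha_U\ge10\xi,\ \theta_u=-\sigma_U\text{ for some }u\in[t,U-W]\big)\le e^{\nu(J+1)W}\sqrt{\epsilon/c(\xi)}\le\xi .$$
Outside these two events, a particle with $\alpha_U\ge10\xi$ has sign $\sigma_U$ throughout $[U-W,U]$. Lemma A.3 yields
$$\Delta_U\le10\xi+4G\xi+5\xi\le19G\xi .$$
At most $2G/\epsilon$ disjoint intervals can have a drop greater than $\epsilon$. Hence $\Delta_t\to0$ uniformly over all flows. ∎

### A.3 Proof of the exponent

Assume now that the problem is regular. Convexity and smoothness give $\Delta_t\ge\|g_t-g^*\|^2/(2\beta)+\langle g^*,z^*-z_t\rangle$, that is,
$$\Delta_t\ge\frac{\|g_t-g^*\|^2}{2\beta}+\mathbb E\Big[b^+(1-m_t)+b^-m_t+m_t\big(|\gamma^*|-\theta_t\gamma^*\big)\Big]. \tag{7}$$
All terms on the right are nonnegative.

Call a particle *strong* if $|\gamma^*|\ge\tau^*/2$. Call it *wrong* at time $t$ if $\theta_t\gamma^*<0$.

By (7), uniform convergence and Lemma A.5(1), there is $t_0$ such that, for $t\ge t_0$,
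$$|\gamma_t-\gamma^*|\le\tau^*/4,\qquad|\bar\gamma_t-\gamma^*|\le\tau^*/4,\qquad\tau_t>-\tau^*/8 .$$
For a strong particle, $\gamma_t$ and $\bar\gamma_t$ then have the sign of $\gamma^*$, and $|\gamma_t|\ge\tau^*/4$. Fix $T_0\ge1$ with $2Ge^{-T_0}<\tau^*/8$. A strong particle that has been wrong throughout a period of length $T_0$ after $t_0$ is pruned at the end of that period.

**Lemma A.6.** *Let $u\ge t_0$, $0<\xi\le2G$ and $L(\xi)=T_0+1+\log(4G/\xi)$. For $U=u+L(\xi)$,*
$$\Delta_u-\Delta_U\ge c\,\xi^{1+\nu}\,\mathbb P(\text{strong},\ \alpha_U\ge\xi,\ \text{wrong at }u).$$

**Proof.** Condition on the state at $u$ of such a particle, and put $\sigma=\sigma_U$. Consider paths with exactly one flip in $[u,U]$, at a time $v\in[u+T_0,u+T_0+1]$. The particle is pruned at $v$. By (5), it ends with $x_U\ge\xi/2$.

The map $v\mapsto Y^\sigma_v$ has derivative $2e^{v-U}|\gamma_v|\ge c_1\xi$. With $\kappa=c_1\xi/2$, at least half of the times $v$ satisfy $Y_v^\sigma\notin N^\sigma$. The corresponding paths have probability at least $\frac\nu2e^{-\nu L(\xi)}\ge c\xi^\nu$. Apply (★) and Lemma A.2. ∎

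This lets us control the threshold.

**Lemma A.7.** *There are constants $K\ge8$ and $\delta_0>0$ with the following property. Let $t\ge t_0$, $\sqrt{2\beta\Delta_t}\le\delta\le\delta_0$, $\Lambda=\log(1/\delta)$ and $U\ge t+2\Lambda$. Put $y=\tau^*-\tau_U$. Then*
$$y\ge-2\delta\qquad\text{and}\qquad|\alpha_U-b-y|\le2\delta .$$
*If $y\ge K\delta$, then also $\Delta_{U-2\Lambda}-\Delta_U\ge cy^{2+\nu}$.*

**Proof.** By (7), $|\gamma_v-\gamma^*|\le\delta$ for $v\ge t$. Hence $|\bar\gamma_U-\gamma^*|\le2\delta$ and $s_U\le|\gamma^*|+2\delta$. The first inequality gives the estimate on $\alpha_U$. The second gives $\tau_U\le\tau^*+2\delta$, by comparing quantiles.

Suppose $y\ge K\delta$, and take $\delta_0\le b_0/K$. Put $y'=\min(y,b_0)$, so that $y'\ge K\delta$ and $y'\ge cy$. The event $Q=\{-y'/2<b<-y'/4\}$ has probability at least $cy'$. On $Q$ the particle is strong and $\alpha_U\ge y'/4$.

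By (7), for $v\ge t$ and $K$ large,
$$\mathbb P(Q,\ m_v=1)\le4\Delta_t/y'\le\mathbb P(Q)/2 .$$
Let $u=U-L(y'/4)$, which is at least $U-2\Lambda+1$ for small $\delta_0$. The particle is wrong at $u$ if its last ring in $[u-1,u]$ occurs while it is pruned and carries the wrong mark. Thus $\mathbb P(Q,\text{ wrong at }u)\ge\nu e^{-\rho}\,\mathbb P(Q)/2$. Apply Lemma A.6 with $\xi=y'/4$. ∎

The next two lemmas show that weights near the threshold rarely become active.

**Lemma A.8.** *Let a sign flip between right and wrong at rate $\nu$ on $[0,A]$, from any initial state. Then*
$$\mathbb P\Big(\int_0^Ae^u\,\mathbf 1\{\text{wrong at }u\}\,du\le1\Big)\le Ce^{-\nu A}.$$

**Proof.** We may assume $A\ge1$. Let $\psi_t=1$ if the sign is right and $\psi_t=\nu e^{-t}$ if it is wrong. Put
$$X_t=\psi_t\exp\Big(\nu t-\nu^2(1-e^{-t})-\int_0^te^u\mathbf 1\{\text{wrong at }u\}\,du\Big).$$
The drift of $X$, divided by the exponential factor, is $0$ in the right state and $-\psi_t-\nu\psi_t^2$ in the wrong state. So $X$ is a nonnegative supermartingale with $X_0\le\max(1,\nu)$.

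On the stated event, the sign is right at some time in $[A-1,A]$. At that time $X\ge e^{\nu(A-1)-\nu^2-1}$. The maximal inequality gives the claim. ∎

**Lemma A.9.** *For integers $j$, put $\zeta_j=\max_{w\in[j,j+1]}(\alpha_w+2Ge^{t_0-w})^+$. There is $c_0>0$ with the following property. Suppose that a strong particle is wrong at a stopping time $u\in[t_0,v]$, and that $\sum_{j=\lfloor u\rfloor}^{\lfloor v\rfloor}\zeta_j^\nu\le c_0$. Then, given its history up to $u$, it is wrong at $v$ with probability at least $c_0$.*

**Proof.** With probability at least $e^{-\nu T_0}$ the particle stays wrong until $u'=u+T_0$. This settles the case $v\le u'$. Otherwise condition on that event. The particle is pruned at $u'$. Until it becomes active, it agrees with a *free* particle whose sign flips at rate $\nu$ regardless of its score. The free particle is wrong at $v$ with probability at least $1/2$.

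For the free particle put $d_w=\int_u^we^{w'-w}\mathbf 1\{\text{wrong at }w'\}\,dw'$. Integrating the score equation from $t_0$ gives
$$x_w\le\alpha_w+2Ge^{t_0-w}-\tfrac{\tau^*}2d_w .$$
Since $e^wd_w$ is nondecreasing, activation in $[j,j+1]$ requires
$$d_{w_j}\le\xi_j:=2e\zeta_j/\tau^*,\qquad\text{where } w_j=\max(j,u').$$
The initial wrong period gives $d_{w_j}>\frac12e^{u'-w_j}$. So activation is impossible if $w_j-u'<\log(1/(2\xi_j))$. Otherwise Lemma A.8, applied to the last $\log(1/(2\xi_j))$ units of time before $w_j$, bounds its probability by $C\zeta_j^\nu$. This bound is trivial if $2\xi_j\ge1$.

For small $c_0$, the total activation probability is at most $1/4$. The particle is therefore wrong at $v$ with probability at least $e^{-\nu T_0}/4\ge c_0$. ∎

**Proof of Theorem 4.1(2).** Let $t$ be large with $\Delta_t>0$. Put $\delta=\sqrt{2\beta\Delta_t}$ and $\Lambda=\log(1/\delta)$. We claim that
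$$\Delta_t-\Delta_{t+\Lambda^3}\ge\delta^{2+\nu}\Lambda^{-3-\nu}. \tag{8}$$
Suppose not. Then Lemma A.7 gives, with $K'=K+2$,
$$|\alpha_v-b|\le K'\delta\qquad\text{for all }v\in[t+2\Lambda,\,t+\Lambda^3].$$

Let $Q=\{|b|\le2K'\delta\}$, so that $\mathbb P(Q)=O(\delta)$. Let $T$ be the first time from $t+3\Lambda$ on at which the particle is wrong. By the pigeonhole principle, there is $U\in[t+6\Lambda,t+\Lambda^3-3\Lambda]$ such that
$$\mathbb P\big(Q,\ U-2\Lambda<T\le U\big)=O(\delta/\Lambda). \tag{9}$$
We apply Lemma A.3 at $U$ with $W=3\Lambda$. Its error term is $O(\delta^3)$. Particles with $b<-2K'\delta$ have $\alpha_U<0$ and contribute nothing. Two groups remain.

*Large margins.* Take $\xi=2^iK'\delta\le G$ with $i\ge0$. If $b\in[2\xi,4\xi)$, then $\alpha_v\in[\xi,5\xi]$ throughout the above range of $v$. For every integer $u\in[U-3\Lambda,U+1]$, Lemma A.6 and the failure of (8) give
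$$\xi\,\mathbb P\big(b\in[2\xi,4\xi),\ \text{wrong at }u\big)=O(\delta^2\Lambda^{-3}).$$
A particle that is wrong at some time in $[u-1,u]$ is still wrong at $u$ with probability at least $e^{-\nu}$. There are $O(\Lambda)$ values of $u$ and $O(\Lambda)$ values of $i$. This group therefore contributes $O(\delta^2/\Lambda)$.

*Small margins.* On $Q$ we have $\alpha_U=O(\delta)$, and only particles with $T\le U$ contribute. Put $\xi=\delta/\Lambda$ and $u=U-L(\xi)\ge U-2\Lambda$. Particles with $\alpha_U<\xi$ contribute $O(\delta^2/\Lambda)$. By (9), so do those with $T>u$.

For the others, the sum in Lemma A.9 from $T$ to $u$ is $O(\Lambda^3\delta^\nu)\le c_0$. Lemmas A.9 and A.6 give
$$\mathbb P(Q,\ \alpha_U\ge\xi,\ T\le u)\le c_0^{-1}\,\mathbb P(Q,\ \alpha_U\ge\xi,\ \text{wrong at }u)=O(\delta/\Lambda^2).$$

Altogether $\Delta_U=O(\delta^2/\Lambda)\le\Delta_t/2$. This contradicts the failure of (8), so (8) holds.

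By (8), halving the excess loss from a small level $\epsilon$ takes time $O(\epsilon^{-\nu/2}\log^{6+\nu}(1/\epsilon))$. Summing over dyadic levels gives $\Delta_t\le Ct^{-2/\nu}(\log t)^C$ for every flow, and $2/\nu=4/\rho$. ∎

**Proof of Theorem 4.1(3).** Suppose that $\mathcal E(t)=O(t^{-\chi})$ with $\chi\nu>2$. By (4) and monotonicity, some flow has $\Delta_t=O(t^{-\chi})$. Put $y_j=\max_{v\in[j,j+1]}(\tau^*-\tau_v)^+$.

For large $T$, apply Lemma A.7 with $t=T/2$ and $\delta=CT^{-\chi/2}$. Each $j\in[T,2T)$ with $y_j\ge K\delta$ gives a drop of at least $cy_j^{2+\nu}$ in a window of length $O(\log T)$ ending in $[j,j+1]$. Each time lies in $O(\log T)$ of these windows, so the sum of these $y_j^{2+\nu}$ is $O(T^{-\chi}\log T)$. By Hölder's inequality,
$$\sum_{T\le j<2T}y_j^\nu\le CT^{1-\chi\nu/2}+CT^{(2-\chi\nu)/(2+\nu)}\log T .$$
Both exponents are negative, so $\sum_jy_j^\nu<\infty$. Lemma A.7 now gives $\zeta_j\le b^++\epsilon_j$ for large $j$, where the $\epsilon_j$ are deterministic and $\sum_j\epsilon_j^\nu<\infty$.

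Fix a large $u$ and a small $c_1>0$. For every large $t$, the hypothesis on the sum in Lemma A.9 holds on $[u,t]$ for all particles with $b\in(\xi/2,\xi)$, where $\xi=c_1t^{-1/\nu}$. Given $\phi$, such a particle is wrong at $u$ with probability at least $\frac12e^{-\nu u}$. It is therefore wrong at $t$ with probability bounded below independently of $t$.

A wrong particle contributes at least $b^+$ to (7), whether it is active or pruned. By regularity, $\Delta_t\ge c\xi^2=c't^{-2/\nu}$. This contradicts $\Delta_t=O(t^{-\chi})$. ∎

### A.4 Proof of Proposition 4.2

*Part 1.* The initial signs are independent of the features. The right side of (3) therefore converges in probability to $q\tau^*+\frac12\mathbb Eb^+=\langle g^*,z^*\rangle-B$. Convexity gives the first claim.

In every flow, a particle with $b>0$ is wrong at time $t$ with conditional probability at least $\frac12e^{-\rho t/2}$. The second claim follows from (7).

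*Part 2.* Lemmas A.1 and A.2, and statements (4) and (7), also hold for uniform weights. Suppose that $\mathcal E(t)\to0$. Then some flow has $\Delta_t\to0$. By (7), $g_t\to g^*$. Hence $s_t\le|\gamma^*|+o(1)$ uniformly over particles, and $\limsup_t\tau_t\le\tau^*$.

Put $\epsilon=b_0/(8G)$. Consider particles with $b>b_0/2$, with $\theta_0\operatorname{sign}\gamma^*\in(1-2\epsilon,1-\epsilon)$, and with no ring before a large fixed time $t_1$. They have positive probability and satisfy $\theta_0\gamma^*>\tau^*+b_0/4$.

If $t_1$ is large enough, their scores stay above the threshold from $t_1$ on, so they are never re-sampled. Each contributes at least $\epsilon\tau^*$ to the last term of (7) at all later times. This contradicts $\Delta_t\to0$. ∎
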